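# Provable Limits of Clipped Normalized-gradient Heavy-Ball Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum attacks divide each gradient by its $L_1$-norm before accumulating it. Clipped normalized-gradient momentum (clipped NGM) has a known $O(1/\sqrt T)$ rate on convex Lipschitz problems, but that guarantee makes the momentum vanish geometrically. We determine the price of keeping it. Let the $t$-th normalized gradient have weight $a_t$, where $a_t\le a_{t+1}\le 2a_t$, and put $K_T=\sum_{t\le T}a_t/(a_1+\dots+a_t)$. Among deterministic, bounded, monotone step rules, including adaptive clipping, the best worst-case error is $\Theta(1/\sqrt{K_T})$. The lower bound holds on a four-dimensional box.

With the undamped momentum of MI-FGSM, such rules need $\exp(\Theta(\varepsilon^{-2}))$ iterations, whereas $\tilde O(\varepsilon^{-2})$ suffice without normalization. If unbounded feasible sets are allowed, every predetermined step sequence, monotone or not, needs $\exp(\Omega(1/\varepsilon))$ iterations. A rule that is both adaptive and non-monotone needs only $\tilde O(\varepsilon^{-3})$. Finally, with its original step-size and momentum $\beta_t=t^p/(1+t^p)$, $0\le p\le1$, clipped NGM is guaranteed to converge exactly when $p<1/2$.

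## 1 Introduction

MI-FGSM (Dong et al., 2018) generates adversarial examples by adding up $L_1$-normalized gradients and following the sign of the sum. In its standard form, no past gradient is ever discounted.

The sign operation can prevent convergence on convex problems. The paper *Provable Convergence of Clipped Normalized-gradient Heavy-Ball Momentum for Adversarial Attacks*, cited below as [CNGM], therefore replaces it by clipping and proves an $O(1/\sqrt T)$ rate. Its theorem requires $\beta_t=\beta_1\lambda^{t-1}$ with $\lambda<1$, so the analyzed method eventually has almost no memory.

One might expect this requirement to be an artifact of the proof. For raw gradients, constant momentum is admissible (Alacaoglu et al., 2020), and momentum tending to one can even improve the last iterate (Tao et al., 2021). We show that normalization changes the picture once the memory grows. Our contributions are as follows.

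- For monotone step rules and weights with $a_t\le a_{t+1}\le 2a_t$, we prove matching upper and lower bounds. The effective number of iterations is $K_T$ rather than $T$.
- For the step-size of [CNGM], we find the sharp threshold among polynomial momentum schedules. It is the same for radius-varying and fixed-radius clipping.
- For undamped momentum, we prove an exponential separation between normalized and raw gradients. It survives arbitrary predetermined steps on unbounded sets, and disappears when steps may be both adaptive and non-monotone.

## 2 Related Work

We first recall the methods under study and then the closest negative results.

### 2.1 Normalized-gradient momentum and its clipping

The problem is to minimize a convex function $f$ over a closed convex set $\mathbf Q$. Let $g_t=\nabla f(w_t)$, where $\nabla f$ is a fixed selection of subgradients. Put $u_t=g_t/\|g_t\|_1$, with $u_t=0$ if $g_t=0$. Unmarked norms are Euclidean. Starting from $m_0=0$, clipped NGM iterates

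$$m_t=\beta_tm_{t-1}+(1-\beta_t)u_t,\qquad w_{t+1}=P_{\mathbf Q}[w_t-\alpha_td_tm_t],\qquad \alpha_t=\alpha/\sqrt t. \tag{1}$$

For $0<\gamma\le1$ and $d_0=1$, the radius-varying and fixed-radius rules are, respectively,

$$d_t=\min\{d_{t-1},\gamma/\|m_t\|\},\qquad d_t=\min\{1,\gamma/\|m_t\|\}. \tag{2}$$

Both give $d_t\in[\gamma,1]$, since $\|m_t\|\le1$. MI-FGSM uses the buffer $m_t=\mu m_{t-1}+u_t$, usually with $\mu=1$.

The later guarantee for the AdaMI attack (Tao et al., 2025) also assumes geometrically vanishing momentum. Zhao et al. (2020) use Euclidean normalization before momentum in large-batch training. Our upper bounds for (1) are elementary and in the spirit of Alacaoglu et al. (2020). The main work lies in the lower bounds.

### 2.2 Lower bounds for momentum methods

For raw gradients, Li et al. (2022) prove a logarithmic last-iterate penalty under constant momentum. Goujaud et al. (2023) and Ma & Zhang (2026) rule out acceleration of heavy-ball on smooth problems.

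For signed or orthogonalized updates, Karimireddy et al. (2019), Parshakova et al. (2026) and Lai et al. (2026) give convex counterexamples. These exploit a distortion of the momentum's direction, and Lai et al. restore convergence by taking $1-\beta_t$ proportional to the step-size. Here the direction of the momentum is kept, and that same scaling fails. We know of no earlier lower bound that quantifies the cost of normalizing before accumulating on deterministic convex Lipschitz problems.

## 3 The Optimal Convergence of NGM with Long Memory

All the unsigned methods above have the form

$$M_t=\sum_{i\le t}a_iu_i,\qquad w_{t+1}=P_{\mathbf Q}[w_t-\sigma_tM_t], \tag{3}$$

with fixed weights $a_t>0$. Indeed, $m_t=M_t/B_t$, where $B_t=1/(\beta_1\cdots\beta_t)$ and $a_t=(1-\beta_t)B_t$ in (1). For the MI-FGSM buffer, $a_t=B_t=\mu^{-t}$. Define

$$A_t=\sum_{i\le t}a_i,\qquad K_T=\sum_{t\le T}\frac{a_t}{A_t},\qquad \rho_t=\frac{\sigma_tA_t^2}{a_t}.$$

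We call the weights *regular* if $a_t\le a_{t+1}\le2a_t$ for all $t$.

A *step rule* chooses $\sigma_t\ge0$ deterministically from the iterates, values and subgradients seen so far. It may know the horizon and the constants $G,D$ below. We call it *monotone* if:

- $0<\sigma_t\le\bar\sigma_t$ for some numbers $\bar\sigma_t$ fixed in advance;
- $\sigma_t/a_t$ is nonincreasing on every run along which $\|M_t\|$ is nondecreasing.

For regular weights and any positive nonincreasing $\alpha_t$, both rules in (2) are monotone. They give $\sigma_t=\alpha_td_t/B_t$ with $d_t$ nonincreasing, and $\sigma_t=\alpha_t\min\{1/B_t,\gamma/\|M_t\|\}$, respectively.

An *instance* consists of $f$, $\mathbf Q$ and $w_1\in\mathbf Q$ satisfying two assumptions.

**Assumption 3.1.** *The function $f$ is convex, and $\|\nabla f(w)\|_1\le G$ on $\mathbf Q$.*

**Assumption 3.2.** *Some minimizer $w^*$ satisfies $\|w_1-w^*\|\le D$.*

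An instance is *bounded* if $\mathbf Q$ has diameter at most $D$, which is the setting of [CNGM]. Let $\mathrm{err}_T$ be the infimum of $f(w)-f(w^*)$ over all convex combinations of $w_1,\dots,w_{T+1}$. A lower bound on $\mathrm{err}_T$ thus covers the last iterate, the best iterate and every average. Throughout, $c>0$ denotes an absolute constant.

**Theorem 3.3.** *Let the weights be regular.*

*(a) For every $T$ and every monotone rule, there is a bounded instance on a box in $\mathbb R^4$ with*
$$\mathrm{err}_T\ge cGD/\sqrt{K_T}.$$

*(b) If a monotone rule ensures $\rho_t\ge\rho>0$ for all $t\le T$, there is such an instance with $\mathrm{err}_T\ge cG\min\{D,\rho\}$. Here $T=\infty$ is allowed when $\sum_t\bar\sigma_t<\infty$.*

*(c) The monotone rule $\sigma_t=Da_t/(A_t^2\sqrt{2K_T})$ gives $\mathrm{err}_T\le\sqrt2\,GD/\sqrt{K_T}$ on every instance.*

For the MI-FGSM buffer with $1/2\le\mu\le1$, the ratio $a_t/A_t=(1+\mu+\dots+\mu^{t-1})^{-1}$ has order $\max\{1/t,1-\mu\}$. The optimal error among monotone rules therefore has order

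$$\frac{GD}{\sqrt{1+(1-\mu)T+\log\min\{T,1/(1-\mu)\}}}.$$

The next theorem shows how far the guarantee of [CNGM] extends with its own step-size.

**Theorem 3.4.** *Run (1) with either rule in (2) and $\beta_t=t^p/(1+t^p)$. Let $\bar w_T=\frac1T\sum_{t\le T}w_t$.*

*(a) For $0\le p\le1/2$, the supremum of $f(\bar w_T)-f(w^*)$ over bounded instances lies between*
$$cG\min\{D,\alpha\gamma T^{p-1/2}\}\qquad\text{and}\qquad\frac{\sqrt2\,G}{\gamma\sqrt T}\Big(\frac{D^2}{\alpha}+12\alpha T^p\Big).$$

*(b) For $1/2\le p\le1$, there is a single bounded instance in $\mathbb R^4$ with $\mathrm{err}_T\ge cG\min\{D,\alpha\gamma\}$ for all $T$.*

The case $p=0$ shows that the $O(1/\sqrt T)$ rate needs neither vanishing momentum nor the radius-varying rule. Every $p>0$ loses that rate.

We now turn to undamped momentum and drop monotonicity. The next bound allows warm-up, cyclic schedules, pauses and arbitrarily long steps.

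**Theorem 3.5.** *Let $a_t\equiv1$ and $T\ge2$. For every predetermined sequence $\sigma_1,\dots,\sigma_T\ge0$, there is an instance in dimension $O(\log T)$, with unbounded $\mathbf Q$, such that*
$$\mathrm{err}_T\ge cGD/\log T.$$

The last theorem shows that normalization causes the slowdown, and that some restriction on the step rule is necessary. Write $H_n=\sum_{k\le n}1/k$.

**Theorem 3.6.** *Let $a_t\equiv1$ and $n\ge1$.*

*(a) If $u_t$ is replaced by $g_t$ in (3), a predetermined decreasing step sequence gives $f(w_n)-f(w^*)\le4GD\sqrt{H_n/n}$ on every instance.*

*(b) For (3) itself, an adaptive non-monotone rule reaches the same error within $3n^{3/2}$ iterations on every instance.*

Part (a) adapts the auxiliary-sequence analysis of Ghadimi et al. (2015) and Tao et al. (2021), and is included for comparison. All proofs are in Appendix A.

Table 1: Worst-case iterations to reach error $\varepsilon GD$ with undamped momentum, under Assumptions 3.1 and 3.2.

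| Gradients | Step rule | Iterations |
|---|---|---|
| raw | predetermined, decreasing | $\tilde O(\varepsilon^{-2})$ |
| normalized | monotone, possibly adaptive | $\exp(\Theta(\varepsilon^{-2}))$ |
| normalized | predetermined, arbitrary | $\exp(\Omega(\varepsilon^{-1}))$ |
| normalized | adaptive, non-monotone | $\tilde O(\varepsilon^{-3})$ |

## 4 The Hard Instances

This section describes the constructions informally.

### 4.1 A saturated coordinate controls the normalization

A coordinate pressed against the boundary, like a saturated pixel in an attack, does not move. Its partial derivative still enters $\|g_t\|_1$. A fixed convex function can use it to rescale the other components of $u_t$ at will, within a constant range. We prescribe these derivatives through a maximum of affine pieces, a device used by Nemirovski & Yudin (1983) and Harvey et al. (2019).

### 4.2 An oscillation hides the useful direction

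We make the restoring force on one coordinate weak when it moves outward and strong when it moves inward. This reverses the twisting controller of Levant (1993). Romano et al. (2026) produce heavy-ball oscillations in a related way, by switching online losses according to the sign of the momentum.

The useful descent direction is visible only when the oscillator is near zero. Large steps keep it away from zero, while small steps make little progress. For arbitrary schedules, we force the product of amplitude and momentum to grow geometrically, which leaves only $O(\log T)$ visits near zero.

## 5 Conclusion and Future Work

With regular weights and monotone steps, normalized-gradient momentum performs only $K_T$ effective iterations in the worst case, and clipping does not change this. For arbitrary predetermined steps and undamped momentum, our bounds leave a gap between $1/\log T$ and $1/\sqrt{\log T}$. Whether Theorem 3.5 holds for bounded instances is also open. Our results concern scalar steps along the momentum. They do not address the sign update or the transferability of short attacks.

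## A Appendix

Rescaling $f$ leaves $u_t$ unchanged, and rescaling space multiplies $D$, $\sigma_t$ and $\rho_t$ by a common factor. It therefore suffices to prove each lower bound for one pair of absolute constants $G,D$.

### A.1 Prescribing the normalization

**Lemma A.1.** *Let $\phi$ be convex on $\mathbb R^n$, with all subgradients of $L_1$-norm at most $3$. Let $\mathbf Q_0$ be closed and convex, $v_1\in\mathbf Q_0$, $\Gamma\ge8$ and $0<\delta\le1$. Fix positive weights, a horizon $T\le\infty$, and a step rule with $0<\sigma_t\le\bar\sigma_t$ and $\sum_{t\le T}\bar\sigma_t<\infty$. Fix also a strategy that selects $p_t\in\partial\phi(v_t)$ and $\kappa_t\in[1/\Gamma,1/8]$ from the past.*

*Then there is a convex $f(v,x,\zeta)$, with subgradients of $L_1$-norm at most $\Gamma$, for which the run of (3) on $\mathbf Q=\mathbf Q_0\times[0,1]^2$ from $(v_1,1,0)$ has these properties:*

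1. *$v_{t+1}=P_{\mathbf Q_0}[v_t-\sigma_t\sum_{i\le t}a_i\kappa_ip_i]$.*
2. *On $\mathbf Q$, we have $f(v,x,\zeta)\ge\phi(v)$ and $f(v,x,0)\le\phi(v)+\delta$.*
3. *The function $f$ is differentiable at every queried point, and $\|M_t\|$ is nondecreasing.*

**Proof.** Choose $\delta\ge\delta_1>\delta_2>\dots>0$ with $(\sum_t\bar\sigma_t)(\sum_ta_t\delta_t)<1$. We first generate a run and then exhibit $f$. At $w_t=(v_t,x_t,\zeta_t)$, report the value $\phi(v_t)+\psi_t(x_t)$ and the gradient

$$g_t=(p_t,\delta_t,b_t),\qquad b_t=1/\kappa_t-\|p_t\|_1-\delta_t\ge4.$$

Here $\psi_t$ is the affine function of slope $\delta_t$ defined by

$$\psi_1(x)=\delta_1x,\qquad\psi_{t+1}(x)=\psi_t(x)+(\delta_t-\delta_{t+1})\Big(\frac{x_t+x_{t+1}}2-x\Big).$$

These reports depend only on the run so far. Since $u_t=\kappa_tg_t$, property 1 holds. Also $\langle g_i,g_t\rangle\ge16-9>0$, so $\|M_t\|$ increases.

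The last coordinate stays at $\zeta_t=0$. The sequence $x_t$ strictly decreases, and it stays positive by the choice of $\delta_t$. Consequently $\psi_{i+1}(x_t)-\psi_i(x_t)$ is positive for $i<t$ and negative for $i\ge t$. Moreover, $\psi_t(0)\ge0$ and $\psi_t(1)\le\delta$, so $0<\psi_t\le\delta$ on $(0,1]$. Define

$$f(v,x,\zeta)=\max\Big\{\phi(v),\ \sup_{t\le T}\big[\phi(v_t)+\langle p_t,v-v_t\rangle+\psi_t(x)+b_t\zeta\big]\Big\}.$$

This function is convex and $\Gamma$-Lipschitz for the $L_\infty$-norm, and it satisfies property 2. At $w_t$, the $t$-th piece equals $\phi(v_t)+\psi_t(x_t)$. Every other term is at most $\phi(v_t)+\max\{0,\psi_{t-1}(x_t),\psi_{t+1}(x_t)\}$, with undefined terms omitted, and this is strictly smaller. Hence $f$ equals the $t$-th piece near $w_t$, and all reports were correct. ∎

**Zero steps.** Predetermined steps may also vanish, provided $p_t$ stays the same across a zero step. In each block of iterations joined by zero steps, replace $\kappa_t$ by its $a_t$-weighted mean over the block. This changes no $v_t$. Then apply the lemma with each block treated as one iteration.

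**Euclidean normalization.** Choosing $b_t$ so that $\|g_t\|=1/\kappa_t$ proves the lemma for Euclidean normalization, with $\Gamma+4$ as the gradient bound. All our lower bounds therefore hold in that case too.

### A.2 The lower bound for monotone rules

Both lower bounds use the oscillator

$$N_t=N_{t-1}+a_tq_ts_t,\qquad z_{t+1}=\Pi[z_t-\eta_tN_t],\qquad N_0=0,\quad z_1=s_1=1. \tag{4}$$

Step $t$ is a *crossing* if $s_tz_{t+1}<0$. In that case $s_{t+1}=-s_t$, and otherwise $s_{t+1}=s_t$. Thus $s_t$ is a subgradient of $|\cdot|$ at $z_t$.

In this subsection, $\Pi$ projects onto $[-1,1]$. Call step $t$ *outward* if $s_tN_{t-1}+a_t/16\le0$, and then take $q_t=1/16$. Otherwise call it *inward* and take $q_t=1$.

**Lemma A.2.** *Suppose the weights are regular, $\theta_t=\eta_t/a_t$ is positive and nonincreasing, and $0<\epsilon\le1/36$. Let $O_t$ be the sum of $a_i$ over $i\le t$ with $|z_i|>\epsilon$, and let $\ell_t=\sqrt{\epsilon/\theta_t}$. Then*
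$$A_t\le204\,O_t+612\,\ell_t.$$

**Proof.** Split $\{1,\dots,t\}$ into maximal intervals on which $s_i$ is constant, called swings $1,\dots,n$. Within a swing, $V_i=s_iN_i$ increases, so outward steps precede inward steps. Let $W_k$ and $I_k$ be the sums of $a_i$ over the outward and inward steps of swing $k$.

Just before the first inward step $r$ of a swing, $-a_r/16<s_rN_{r-1}\le0$. Hence every inward step $j$ of that swing satisfies

$$\frac{15}{16}\sum_{i=r}^ja_i\le V_j\le\sum_{i=r}^ja_i. \tag{5}$$

A crossing is an inward step. So swing $k+1$ starts with outward momentum between $\frac{15}{16}I_k$ and $I_k$, which gives $W_{k+1}\le16I_k$. Since $W_1=0$,

$$A_t\le17S,\qquad S=\sum_kI_k.$$

Call step $j$ *confined* if $|z_j|,|z_{j+1}|\le\epsilon$. Let $C_k$ be the total weight of the confined inward steps of swing $k$, and let $e_k$ be the last step of that swing. These steps move in one direction without projection, so they cover distance at most $2\epsilon$. By (5), they cover at least $\frac{15}{32}\theta_{e_k}C_k^2$. Thus $C_k\le3\ell_{e_k}$.

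We claim that

$$I_{k+1}\ge2C_k\qquad\text{for }k\le n-2. \tag{6}$$

Let $r$ be the first inward step of swing $k+1$. That swing ends in a crossing, so (5) gives $|z_r|\le\theta_rI_{k+1}^2$. There are three cases.

- If $|z_r|=1$, then $I_{k+1}\ge\theta_{e_k}^{-1/2}\ge6\ell_{e_k}\ge2C_k$.
- If $a_r\ge2I_k$, then $I_{k+1}\ge a_r\ge2C_k$.
- Otherwise, no outward step of this swing was projected. Write $W=W_{k+1}$. Since $r$ is inward, $W+a_r>15I_k$, so $W>13I_k$ and $W-a_r>11I_k$. At an outward step $i$, the magnitude $|V_i|$ is at least $1/16$ of the weight of the later outward steps. Summing over pairs of outward steps gives
$$|z_r|\ge\frac{\theta_r}{16}\sum_{i<j}a_ia_j\ge\frac{\theta_r}{32}W(W-a_r)\ge4\theta_rI_k^2.$$
Hence $I_{k+1}\ge2I_k\ge2C_k$.

This proves (6). Since $a_j\le a_{j+1}$, the unconfined steps up to $t$ have total weight at most $2O_{t+1}$. Therefore

$$S\le2O_{t+1}+\sum_kC_k\le2O_{t+1}+S/2+6\ell_t,$$

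and so $A_t\le68O_{t+1}+204\ell_t$. As $A_{t+1}\le3A_t$ and $\ell_t\le\ell_{t+1}$, the lemma follows at time $t+1$. At time $1$ it holds because $O_1=A_1$. ∎

**Proof of Theorem 3.3(a) and (b).** Let $0<\epsilon\le1/36$ and $\lambda=2^{-15}\epsilon$. On $\mathbf Q_0=[-1,1]\times[0,1]$, starting from $(1,1)$, take

$$\phi(z,y)=\max\{|z|+\lambda y,\ 2|z|-\epsilon y/2\}.$$

Its minimum is $0$. When the first term is maximal, select $p_t=(s_t,\lambda)$ and $\kappa_t=q_t/8$. Otherwise select $p_t=(2s_t,-\epsilon/2)$ and $\kappa_t=q_t/16$.

Lemma A.1 with $\Gamma=256$ and $\delta=\lambda/4$ gives a bounded instance with $G=256$ and $D=\sqrt7$. Its $z$-coordinate follows (4) with $\eta_t=\sigma_t/8$. Since $\|M_t\|$ is nondecreasing and the rule is monotone, Lemma A.2 applies.

Whenever $|z_t|>\epsilon$, the second term of $\phi$ is the larger one. The $y$-component of $M_t$ therefore satisfies

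$$8M_t^y\le\lambda A_t-\epsilon O_t/64.$$

Suppose $\rho_t\ge2^{24}\epsilon$. Then $612\ell_t=612A_t\sqrt{8\epsilon/\rho_t}\le A_t/2$, so $O_t\ge A_t/408$ and $M_t^y\le0$. Such a step cannot decrease $y$. Any other step decreases $y$ by at most

$$\frac{\sigma_t\lambda A_t}{8}=\frac{\lambda\rho_t}{8}\cdot\frac{a_t}{A_t}\le64\epsilon^2\frac{a_t}{A_t}.$$

For (a), take $\epsilon=1/(36\sqrt{K_T})$, so that the total decrease is below $1/2$. For (b), take $\epsilon=\min\{1/36,2^{-24}\rho\}$, so that $y$ never decreases.

In both cases, $y\ge1/2$ on the convex hull of the iterates, and hence $f\ge\lambda/2$ there. Since $\min_{\mathbf Q}f\le\lambda/4$, we get $\mathrm{err}_T\ge2^{-17}\epsilon$. ∎

### A.3 The lower bound for arbitrary predetermined steps

Now let $a_t\equiv1$, let $\Pi$ be the identity in (4), and put $R=2^{18}$.

**Lemma A.3.** *For every $T\ge2$ and $\eta_1,\dots,\eta_T\ge0$, there are $q_t\in[1,R]$ and $J=O(\log T)$ time intervals with the following properties. The intervals cover all $t\le T$ with $|z_t|\le1$. Whenever $r<t$ lie in the same interval,*

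$$\sum_{j=r}^{t-1}\eta_j\sum_{i=r}^jq_i\le\max\{|z_r|,|z_t|\}. \tag{7}$$

**Proof.** Let $t^*$ be the first time with $\eta_t>5RT^2$, or $t^*=T$ if there is none. For now, replace $\eta_t$ by $0$ for all $t\ge t^*$, including $t>T$. This affects neither $z_1,\dots,z_{t^*}$ nor (7) for $t\le t^*$.

We build four kinds of phases. Suppose the current height is $h=|z|>0$ and the current outward momentum is $m=-sN\ge1$. Put

$$b=\lceil m/R\rceil,\qquad L=\lfloor128m/R\rfloor,$$

and let $\Sigma$ be the sum of the next $b+L$ step-sizes.

*Hover.* If $RL\Sigma>h$, use $q=1$ for these $b+L$ steps. Here $L\ge1$, so $m\ge R/128$ and $b+L\le257m/R\le m/512$. The momentum stays at least $(1-1/512)m\ge1$. The height gains at least $m\Sigma/2\ge h/256$. Thus $mh$ grows by a factor of at least $1.001$. Repeat the test from the new state.

*Brake.* If $RL\Sigma\le h$, use $q=m/b\in[1,R]$ for $b$ steps. The oscillator comes to rest at a height $H\ge h$.

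*Fall.* Number the subsequent steps $j=1,2,\dots$, and write $\eta'_j$ for their step-sizes. Put

$$k_0=L+1,\qquad Y_i=R\sum_{j<2^ik_0}j\eta'_j.$$

Then $Y_0\le RL\Sigma\le H$. Let $i\ge0$ be the least index with $Y_{i+1}>(2-2^{-i-1})H$. If there is none, use $q=R/2$ forever, and no crossing occurs. Otherwise put $\xi=1/(2-2^{-i})\in(1/2,1]$ and use $q=\xi R$ up to and including the crossing. Since

$$\xi Y_i\le H,\qquad\xi Y_{i+1}-H>2^{-i-2}H,$$

the crossing occurs at a step $k$ with $2^ik_0\le k<2^{i+1}k_0$.

*Coast.* Use $q=1$ at the steps $k<j<2^{i+1}k_0$. At such a step, the outward momentum is

$$\xi Rk-(j-k)\ge\xi Rk/2\ge\xi Rj/4.$$

The final height is therefore at least $(\xi Y_{i+1}-H)/4\ge2^{-i-4}H$. The final momentum is at least $2^{i-2}Rk_0\ge2^{i+5}m$. So a brake, fall and coast together at least double $mh$. Return to the test.

The construction starts with a fall and coast from $H=1$, using $k_0=1$. If these phases end, they leave $m\ge1$ and $mh\ge1$. Up to time $T$, we have $|N_t|\le RT$ and $|z_t|\le1+5R^2T^4$. Since $mh$ grows geometrically, only $O(\log T)$ phases meet $[1,t^*]$. Their intersections with $[1,t^*]$ are our intervals.

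We now verify (7). In a hover, fall or coast, $\sum_{i=r}^jq_i\le|N_j|$, and $z_r,\dots,z_t$ move monotonically on one side of zero. The left side of (7) is then at most $|z_t-z_r|\le\max\{|z_r|,|z_t|\}$. In a brake, $r<t$ forces $m>R$, and hence $RL\ge m$. The left side is then at most $m\Sigma\le h\le|z_r|$.

It remains to treat the times after $t^*$ when $t^*<T$. Restore the true step-sizes. Draw $q_{t^*}$ and $q_{t^*+1}$ independently and uniformly from $[1,2]$, and use $q_t=1$ afterwards. The density of $z_{t^*+1}$ is at most $1/(5RT^2)$. Conditionally on it, the density of $N_{t^*+1}$ is at most $1$.

Almost surely, each later pair $(z_t,N_t)$ is obtained from its predecessor by the two shears

$$(z,N)\mapsto(z-\eta N,N),\qquad(z,N)\mapsto(z,N+\operatorname{sign}z).$$

Both are area-preserving bijections, so the joint density stays at most $1/(5RT^2)$. Since $|N_t|\le RT$,

$$\Pr\big(|z_t|\le1\text{ for some }t^*<t\le T\big)\le T\cdot\frac{4RT}{5RT^2}<1.$$

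Some choice of the two weights therefore leaves no further times to cover. ∎

**Proof of Theorem 3.5.** Apply Lemma A.3 with $\eta_t=\sigma_t/(8R)$. Put $k=J+1$, $\epsilon=1/(2k)$ and $\lambda=1/(2\sqrt k)$. On $\mathbf Q_0=\mathbb R\times\mathbb R^k$, starting from $(1,0)$, take

$$\phi(z,y)=\max\Big\{2|z|,\ |z|+\max_{1\le j\le k}\Big[\lambda y_j+\epsilon\Big(1-\frac j{2k}\Big)\Big]\Big\}.$$

The inner maximum is the classical Nemirovski–Yudin chain. The minimum of $\phi$ is $0$. It is attained at the point $v^*$ with $z=0$ and all $y_j=-\epsilon/\lambda$, which lies at distance $\sqrt2$ from the start.

At each step, select a maximal piece by a fixed tie-breaking rule. For the piece $2|z|$, use $p_t=(2s_t,0)$ and $\kappa_t=q_t/(16R)$. For chain piece $j$, use $p_t=(s_t,\lambda\mathbf e_j)$ and $\kappa_t=q_t/(8R)$, where $\mathbf e_j$ is the $j$-th unit vector. Lemma A.1, with $\Gamma=16R$ and $\delta=\epsilon/4$, realizes these choices, and $z_t$ follows (4).

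Always $y_j\le0$, so a chain piece can be selected only when $|z_t|\le\epsilon$. Unused pieces have $y_j=0$, so the pieces are first used in the order $1,2,\dots$.

Suppose pieces $j$ and $j+1$ were first used at times $r<t$ in the same interval. By (7), $y_j\ge-\lambda\epsilon$ at time $t$. The $j$-th bracket has then dropped by at most $\lambda^2\epsilon=\epsilon/(4k)$. It still exceeds the next bracket, which is a contradiction.

Hence at most $J$ pieces are used, and $y_k=0$ at every iterate. It follows that $f\ge\epsilon/2$ on the convex hull of the iterates. Finally, replace $f$ by $\max\{f,\delta\}$. This leaves the run unchanged and makes $(v^*,1,0)$ a minimizer, with value $\delta$. Thus $\mathrm{err}_T\ge1/(8k)\ge c/\log T$, with $G=16R$ and $D=\sqrt2$. ∎

### A.4 The matching upper bounds

Consider $m_t=\beta_tm_{t-1}+(1-\beta_t)u_t=\sum_{i\le t}\omega_{ti}u_i$ and $w_{t+1}=P_{\mathbf Q}[w_t-\eta_tm_t]$. Put

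$$\Delta_i=f(w_i)-f(w^*),\qquad L_t=\sum_{i\le t}\omega_{ti}\|w_t-w_i\|.$$

Since $\|m_t\|\le1$ and $\sum_i\omega_{ti}\le1$,

$$L_1=0,\qquad L_t\le\beta_t(L_{t-1}+\eta_{t-1}). \tag{8}$$

Convexity gives $\langle u_i,w_t-w^*\rangle\ge\Delta_i/G-\|w_t-w_i\|$. As the projection is nonexpansive,

$$\frac{2\eta_t}{G}\sum_{i\le t}\omega_{ti}\Delta_i\le\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2+\eta_t^2+2\eta_tL_t. \tag{9}$$

**Proof of Theorem 3.3(c).** The rule corresponds to $\beta_t=1-a_t/A_t$, $\omega_{ti}=a_i/A_t$ and $\eta_t=\rho(1-\beta_t)$, with $\rho=D/\sqrt{2K_T}$. By (8) and induction, $L_t+\eta_t\le\rho$.

Sum (9) over $t\le T$ and use $\sum_t\eta_t=\rho K_T$. This bounds a convex combination of the $\Delta_i$ by

$$G\Big(\frac{D^2}{2\rho K_T}+\rho\Big)=\frac{\sqrt2\,GD}{\sqrt{K_T}}.$$

Jensen's inequality completes the proof. ∎

**Proof of Theorem 3.4.** For the upper bound, $\eta_t=\alpha_td_t\in[\gamma\alpha_t,\alpha_t]$. Continue the run to time $2T$, and put $\tau=1/(1-\beta_{2T})\le3T^p$. Since $\beta_t$ is nondecreasing, summing (8) gives

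$$\sum_{t\le2T}L_t\le(\tau-1)\sum_{t\le2T}\alpha_t.$$

For $i\le T$, we have $\beta_i\le T/(T+1)$, and hence $\sum_{t=i}^{2T}\omega_{ti}\ge1-\beta_i^{T+1}\ge1/2$. Divide (9) by $2\alpha_t$ and sum over $t\le2T$, using $\|w_t-w^*\|\le D$. This yields

$$\frac{\gamma}{2G}\sum_{i\le T}\Delta_i\le\frac{D^2\sqrt{2T}}{2\alpha}+2\alpha\tau\sqrt{2T}.$$

Jensen's inequality gives the stated upper bound.

For the lower bounds, the weights satisfy $a_1=1$ and

$$\frac{a_{t+1}}{a_t}=\frac{1+t^p}{(t+1)^p}\in[1,2].$$

So they are regular, and both clipping rules are monotone. Also $B_t=1+A_t$ lies in $[t,2A_t]$. Hence $\sigma_t\le\alpha t^{-3/2}$, which is summable, and

$$\rho_t=\alpha_td_t(1+t^p)(A_t/B_t)^2\ge\alpha\gamma t^{p-1/2}/4.$$

Apply Theorem 3.3(b), with horizon $T$ when $p\le1/2$ and infinite horizon when $p\ge1/2$. ∎

### A.5 Raw gradients and adaptive pauses

**Proof of Theorem 3.6.** Define $\Lambda_0=0$ and $\Lambda_k>0$ by $\Lambda_k(\Lambda_k-\Lambda_{k-1})=1$, so that $\Lambda_k^2\ge k$. Put

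$$r=\frac{D}{2G\sqrt{H_n}},\qquad r_k=\frac r{\Lambda_k},\qquad\eta_k=r_k-r_{k+1}=\frac{r}{\Lambda_{k+1}^2\Lambda_k},\qquad\nu=\frac G2\sqrt{\frac{H_n}n}.$$

We analyze the iteration

$$v_{k+1}=P_{\mathbf Q}[v_k-\eta_kS_k],\qquad S_k=\sum_{i\le k}h_i,\qquad\|h_k-\nabla f(v_k)\|\le\nu, \tag{10}$$

started at $v_1=w_1$. Part (a) is the case $h_k=\nabla f(v_k)$.

For (b), spend $n_k=\max\{1,\lceil\|\nabla f(v_k)\|_1/\nu\rceil\}\le3\sqrt n$ iterations of (3) at $v_k$. Use step $0$ on all but the last of them, and step $\nu\eta_k$ on the last. This realizes (10), with $h_k$ equal to $\nu n_k$ times the normalized gradient.

It remains to bound $\Delta_n$, where now $\Delta_k=f(v_k)-f(w^*)$. Write $v_{k+1}=v_k-\eta_k(S_k+\xi_k)$, with $\xi_k$ in the normal cone of $\mathbf Q$ at $v_{k+1}$. Set $v_0=v_1$, $S_0=\xi_0=0$ and

$$e_k=v_k-w^*-r_k(S_{k-1}+\xi_{k-1})=v_k-w^*+\Lambda_k\Lambda_{k-1}(v_k-v_{k-1}).$$

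Then $e_{k+1}=e_k-r_k(h_k+\xi_k-\xi_{k-1})$. Expanding the square gives

$$\tfrac12\|e_{k+1}\|^2\le\tfrac12\|e_k\|^2-r_k\langle h_k,e_k\rangle+\tfrac12r_k^2\|h_k\|^2-r_k\langle\xi_k-\xi_{k-1},e_{k+1}\rangle. \tag{11}$$

By convexity and $1+\Lambda_k\Lambda_{k-1}=\Lambda_k^2$,

$$r_k\langle h_k,e_k\rangle\ge r(\Lambda_k\Delta_k-\Lambda_{k-1}\Delta_{k-1})-r_k\nu\|e_k\|.$$

Put $\pi_k=\langle\xi_k,v_{k+1}-w^*\rangle\ge0$. The vector $e_{k+1}$ is obtained from each of $v_{k+1}-w^*$ and $v_k-w^*$ by adding a nonnegative multiple of $v_{k+1}-v_k$. The normal-cone inequalities therefore give

$$\langle\xi_k-\xi_{k-1},e_{k+1}\rangle\ge\pi_k-\pi_{k-1}.$$

Since $r_k$ decreases and $\pi_0=0$, every partial sum $\sum_{k\le j}r_k(\pi_k-\pi_{k-1})$ is nonnegative.

Finally, $\|h_k\|\le2G$, $\sum_{k\le n}r_k^2\le r^2H_n$ and $\nu\sum_{k\le n}r_k\le D/2$. Summing (11) up to any $j\le n$ gives

$$\tfrac12\|e_{j+1}\|^2+r\Lambda_j\Delta_j\le D^2+\tfrac D2\max_{k\le j}\|e_k\|.$$

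By induction, $\|e_k\|\le2D$ for all $k\le n$. Hence $\Delta_n\le2D^2/(r\sqrt n)=4GD\sqrt{H_n/n}$. ∎
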